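# Sound Vector Lyapunov–Razumikhin Certificates for Delayed Interconnected Systems with Continuous Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lyapunov–Razumikhin certificate asks an agent to decrease its Lyapunov function only when its own value dominates the delayed values it receives. Zhou, Wang and Yang (2026) state that in discrete time this implies scalable input-to-state stability (sISS). We show that the statement is false. For continuous dynamics, continuous certificates and star-shaped disturbance sets, we identify the obstruction: a fold in the map from an agent's state to its next state. We prove three results in this setting. First, sISS follows from a decrement checked only on a sequence of level sets, on the uncoupled agent, and at fold points. Second, without folds the original statement holds under a weaker condition on its parameters, and we find its optimal decay rate and disturbance gain for bounded delays. Third, every globally Lipschitz map with a fold yields, after translation and scaling, a network that passes the original test and is not sISS. In particular, the original test is sound for Euler discretizations when the step size times the Lipschitz constant in the agent's own state is at most one, and this threshold is sharp.

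## 1. Introduction

Vehicle platoons, drone formations and microgrids consist of many agents that act on delayed information about each other. A useful stability guarantee for such a network must not deteriorate as agents are added. When the controllers are neural networks, the guarantee should also reduce to local inequalities that a verifier can check.

The Razumikhin method is attractive here because it constrains the dynamics on only part of the state space. In continuous time this is enough, since a trajectory cannot leave a sublevel set without crossing its boundary. A discrete-time trajectory can jump out from the interior. Established discrete-time theorems therefore also bound the next Lyapunov value at interior points.

Zhou, Wang and Yang (2026, Theorem 4.1) propose a size-independent condition that has no such bound, and they build a neural synthesis and verification procedure on it. The condition is not sufficient. This raises two questions: for which dynamics is it sufficient, and what must be checked for the others?

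*Statement of Contribution.* We answer both questions for continuous dynamics and certificates, with disturbance sets that are star-shaped about zero.

1. We prove an sISS theorem in which the decrement is checked only on a sequence of level sets, on the uncoupled agent, and at fold points (Theorem 4.4). Sublevel sets may be disconnected or have holes. Delays may vary in time and be unbounded, provided old data are eventually discarded at a uniform rate.
2. For fold-free dynamics we prove the statement of Zhou et al. with the requirement $p>1$ relaxed to $p>1-\epsilon$. For bounded delays, the parameter range, decay rate and disturbance gain are optimal (Theorem 4.5).
3. We show that the restriction to fold-free dynamics is exact. Within any class of globally Lipschitz maps closed under translations and nonnegative scalings, their statement is true if and only if no member has a fold (Theorem 4.6 and Corollary 4.7).

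## 2. Related Work

Our results connect stability theory for delayed systems with topological methods in verification.

### 2.1 Stability of Delayed Dynamic Systems

Discrete-time Razumikhin theorems come in three forms. The forward form compares the past with the next state (Elaydi and Zhang, 1994). The backward form compares the past with the present and adds a second inequality for the case where the comparison fails (Liu and Marquez, 2007). Liu and Hill (2009) develop both for systems with inputs. The unconditional form bounds the next value by a maximum of past values (Gielen et al., 2012; Mo et al., 2025). All three control the next Lyapunov value at every point. They need no continuity, whereas we use continuity to dispense with most of these points.

Finite-step conditions are necessary and sufficient for exponential stability or exponential ISS (Gielen et al., 2013; Mo et al., 2025). For size-independent estimates, see Besselink and Knorn (2018), Xie et al. (2020) and Noroozi et al. (2020). Our handling of unbounded delays is the nested-box argument of Bertsekas and Tsitsiklis (1989).

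### 2.2 Neural Certificates and Boundary Verification

The closest technique is the set-boundary method of Xue et al. (2017) and Liang et al. (2023). It verifies an invertible or open map on the boundary of its input set. Liang et al. treat other maps by also retaining the region where local invertibility is not established. Their safe set is subject to a topological hypothesis, while sublevel sets of discrete-time Lyapunov functions need not even be path-connected (Zoboli et al., 2022). We avoid any such hypothesis by deforming the neighbor data and the disturbance to zero, and by tracking one connected component of each sublevel set.

Maps without folds are known in topology as quasi-open maps (Whyburn, 1950).

## 3. Problem Statement

Consider a family of finite networks of arbitrary sizes. All constants and comparison functions below are common to the family. Agent $i$ has state $x_{i,k}\in\mathbb R^{n_i}$, neighbor set $\mathcal E_i$, disturbance $d_{i,k}\in\mathcal W_i$, and closed-loop dynamics

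$$x_{i,k+1}=F_i\big(x_{i,k},\,(x_{j,k-s_{ij}(k)})_{j\in\mathcal E_i},\,d_{i,k}\big).\tag{1}$$

We write $F_i(x,y,d)$ with $y=(y_j)_{j\in\mathcal E_i}$, and we call $F_i(\cdot,y,d)$ an *own-state map*.

The delays are arbitrary integers with $0\le s_{ij}(k)\le\tau(k)$, where $\tau(\cdot)$ is a given integer sequence with $k-\tau(k)\to\infty$. *Bounded delays* means that $\tau(k)\equiv\tau$. The initial history $\phi$ is given on $[-\tau_0,0]$, where $\tau_0=\max_{k\ge0}(\tau(k)-k)$. We write $|\cdot|$ for the Euclidean norm, and $\|\phi\|$, $\|d\|$ for suprema over agents and times.

**Definition 3.1 (sISS).** The family is sISS if there are $\beta\in\mathcal{KL}$ and $\mu\in\mathcal K$ such that every trajectory of every network, under all admissible delays and bounded disturbances, satisfies

$$\max_i|x_{i,k}|\le\beta(\|\phi\|,k)+\mu(\|d\|),\qquad k\ge0 .$$

**Assumption 3.2.** Each $F_i$ is continuous with $F_i(0,0,0)=0$, and each $\mathcal W_i$ is star-shaped about $0$. Each certificate $V_i:\mathbb R^{n_i}\to\mathbb R_{\ge0}$ is continuous, and $\alpha_1(|x|)\le V_i(x)\le\alpha_2(|x|)$ with $\alpha_1,\alpha_2\in\mathcal K_\infty$.

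Zhou et al. do not assume continuity in their Theorem 4.1, but their verification procedure assumes Lipschitz continuity. All our counterexamples satisfy Assumption 3.2 and use constant delays.

Their theorem concerns constant delays $s_{ij}\in\{1,\dots,\tau\}$. It takes $p>1$, $\epsilon\in(0,1)$, $\psi\ge0$ and positive gains with $\sum_j\gamma_{ij}\le1-\epsilon$. It asserts that sISS follows from the implication

$$\max_{\substack{j\in\mathcal E_i\cup\{i\}\\1\le s\le\tau}}V_j(x_{j,k-s})\le pV_i(x_{i,k})\ \Longrightarrow\ V_i(x_{i,k+1})\le\sum_{j\in\mathcal E_i\cup\{i\}}\gamma_{ij}V_j(x_{j,k})+\psi|d_{i,k}|.\tag{2}$$

Initial histories are arbitrary, so we may set every entry that $F_i$ does not read to zero. Hence (2) implies, with $\gamma=1-\epsilon$,

$$V_j(y_j)\le pV_i(x)\ \text{ for all }j\in\mathcal E_i\ \Longrightarrow\ V_i(F_i(x,y,d))\le\gamma V_i(x)+\psi|d|.\tag{3}$$

Conversely, (3) with $0<\gamma<1-\epsilon$ implies (2), with $\gamma_{ii}=\gamma$ and small off-diagonal gains. We therefore work with (3).

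## 4. Discrete-Time sISS from Level Sets and Fold Points

We begin with the failure of (3). In a *ring*, $N\ge2$ identical agents are arranged in a cycle, and each reads its predecessor with the same constant delay. Write $t_+=\max\{t,0\}$. All proofs not given in the text are in Appendix A.

**Proposition 4.1 (The Conditional Decrement Is Not Sufficient).** Let $p,\gamma>0$ and $L\ge0$. The scalar agent

$$F(x,y,d)=\gamma|y|/p+L\,(|y|/p-|x|)_++d$$

satisfies (3) with $V=|\cdot|$ and $\psi=1$. If $\gamma+L\ge p$, no ring of such agents with delay $s\ge1$ is sISS. If $\gamma+L>p$, every such ring has an unbounded trajectory with $d=0$.

The gap in the proof of Zhou et al. lies in its case distinction. When the premise of (2) fails at time $k$, it gives a bound on $V_i(x_{i,k})$ but none on $V_i(x_{i,k+1})$. The example exploits this through an interior maximum of its own-state map. The next definition extends that feature to any dimension.

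**Definition 4.2 (Fold Point).** Let $g:\mathbb R^n\to\mathbb R^n$ be continuous. A point $x$ is a *fold point* of $g$ if it has a bounded open neighborhood $U$, called a *witness*, with

$$g(x)\notin g(\partial U)\qquad\text{and}\qquad g(x)\notin\operatorname{int}g(U).$$

A map is *fold-free* if it has no fold point. A family of networks is fold-free if all its own-state maps are.

Affine maps and continuous injective maps are fold-free (Proposition 5.1).

**Definition 4.3 (Test Points and Ladders).** A triple $(x,y,d)$ is a *test point of level $\ell$* for agent $i$ if $V_i(x)\le\ell$ and at least one of the following holds:

- (a) $V_i(x)=\ell$;
- (b) $(y,d)=(0,0)$;
- (c) $x$ is a fold point of $F_i(\cdot,y,d)$.

A *ladder* is a strictly increasing positive sequence indexed by $\mathbb Z$, with limits $0$ and $\infty$.

**Theorem 4.4 (sISS from Test Points).** Let Assumption 3.2 hold, and let $(\ell_m)$ and $(\delta_m)$ be ladders. Suppose that for all $i$ and $m$,

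$$V_i(F_i(x,y,d))\le\ell_{m-1}\tag{4}$$

at every test point of level $\ell_m$ with $|d|\le\delta_m$ and $V_j(y_j)\le\ell_m$ for all $j\in\mathcal E_i$. Then the family is sISS for every delay bound with $k-\tau(k)\to\infty$. The gain $\mu$ does not depend on the delay bound.

To compare this with earlier conditions, let $\kappa$, $\mathrm{id}-\kappa$ and $\sigma$ be of class $\mathcal K_\infty$, and consider

$$V_i(F_i(x,y,d))\le\kappa\big(\max\{V_i(x),\max_jV_j(y_j)\}\big)+\sigma(|d|).$$

Unconditional theorems require an inequality of this type everywhere. It implies (4) for the ladders given by $\ell_0=1$, $2\ell_{m-1}=\ell_m+\kappa(\ell_m)$ and $2\sigma(\delta_m)=\ell_m-\kappa(\ell_m)$. Theorem 4.4 requires it only at the test points.

For linear gains we obtain the exact constants.

**Theorem 4.5 (Optimal Rate and Gain).** Let Assumption 3.2 hold, let the delays be bounded by $\tau$, and let $0<\gamma<\min\{1,p\}$. Suppose that (3) holds, and that

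$$V_i(F_i(x,y,d))\le\gamma\max\{V_i(x),\ \max_jV_j(y_j)/p\}+\psi|d|\tag{5}$$

whenever $x$ is a fold point of $F_i(\cdot,y,d)$. Put

$$\rho=\max\{\gamma,\ (\gamma/p)^{1/(\tau+1)}\},\qquad q=\gamma\max\{1,1/p\}.$$

Then the family is sISS, and

$$\alpha_1(|x_{i,k}|)\le\rho^k\alpha_2(\|\phi\|)+\frac{\psi}{1-q}\|d\|.\tag{6}$$

Even among fold-free networks, neither $\rho$ nor $\psi/(1-q)$ can be lowered, and sISS can fail whenever $\gamma\ge\min\{1,p\}$.

For fold-free networks, requirement (5) is empty, so (2) does imply sISS. The rate stated by Zhou et al. is $\max\{1-\epsilon,\,p^{-1/(\tau+1)}\}$, with a prefactor of at least $p$. Our rate is never larger, and it stays bounded away from $1$ as $p\downarrow1$. For $p=1.01$, $\tau=5$ and $\epsilon=0.05$, the two rates are about $0.9983$ and $0.9898$.

The next theorem shows that any fold can invalidate the test.

**Theorem 4.6 (Every Fold Produces a False Certificate).** Let $g:\mathbb R^n\to\mathbb R^n$ be globally Lipschitz and have a fold point with witness $U_0$. Let $p>0$ and $\gamma\in(0,1)$. There are $a\in U_0$ and $b\ne0$ with the following property. For every sufficiently small $\lambda>0$ there are Lipschitz functions $\theta:\mathbb R^n\to[0,1]$ and $V$, with $V(0)=0$ and $V(x)\ge|x|$, such that the agent

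$$F(x,y,d)=\theta(y)\big(b+\lambda[g(x+a)-g(a)]\big)+d\tag{7}$$

satisfies Assumption 3.2 and the following:

1. For some $\psi$, condition (3) holds, and (5) holds whenever $x+a\notin U_0$.
2. Every ring of these agents with delay $s\ge1$ has a nonzero periodic trajectory with $d=0$.

If $g$ has finite fibers, every sufficiently small ball about a fold point is a witness. Thus omitting (5) on an arbitrarily small neighborhood of one fold point can already make the test unsound.

**Corollary 4.7 (Exact Range of Validity).** Fix $p>1$, $\epsilon\in(0,1)$ and $\tau\ge1$. Let $\mathcal G$ be a class of globally Lipschitz self-maps of Euclidean spaces, closed under $g\mapsto\lambda g(\cdot+a)+v$ for all $\lambda\ge0$ and all vectors $a,v$. The following are equivalent.

1. Every family that satisfies Assumption 3.2 and (2), and whose own-state maps belong to $\mathcal G$, is sISS.
2. Every map in $\mathcal G$ is fold-free.

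*Proof.* Theorem 4.5 shows that the second statement implies the first. If $g\in\mathcal G$ has a fold, apply Theorem 4.6 with $\gamma=(1-\epsilon)/2$. The own-state maps of (7) belong to $\mathcal G$, and the rings satisfy (2) but are not sISS. ∎

## 5. Verification Framework

Section 5.1 locates the fold points. Section 5.2 treats dynamics for which only Lipschitz constants are known. Section 5.3 discusses the size of the test and its multi-step form.

### 5.1 Locating Fold Points

The following criteria rest on standard facts about open maps and topological degree. For the piecewise affine case, compare Scholtes (2012).

**Proposition 5.1.** Let $g:\mathbb R^n\to\mathbb R^n$ be continuous.

1. If $g$ is a locally uniform limit of continuous injective maps, it is fold-free. This includes all affine maps and all maps with $\langle g(x)-g(x'),x-x'\rangle\ge0$ for all $x,x'$.
2. If $g$ is locally Lipschitz, and $\det Dg$ is almost everywhere positive or almost everywhere negative, then $g$ is fold-free.
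3. Suppose $g$ is affine and nonsingular on each $n$-cell of a finite polyhedral complex covering $\mathbb R^n$. Then the closure of its fold set is the union of the facets across which $\det Dg$ changes sign.

Part 3 describes the additional test set explicitly for ReLU closed loops with nonsingular pieces.

**Corollary 5.2 (Sharp Step-Size Threshold).** Let Assumption 3.2 hold, and let $F_i(x,y,d)=x+Tf_i(x,y,d)$, where $T>0$ and $f_i$ is $L$-Lipschitz in $x$. If $TL\le1$, then (2) implies sISS. This is false if $1$ is replaced by any larger constant.

*Proof.* If $TL\le1$, the own-state maps satisfy the monotonicity inequality in Proposition 5.1(1), so Theorem 4.5 applies. For sharpness, use Theorem 4.6 with $g=|\cdot|$ on $\mathbb R$ and $\gamma=(1-\epsilon)/2$. Then $F(x,y,d)-x$ is $(1+\lambda)$-Lipschitz in $x$, and $\lambda$ is arbitrarily small. ∎

### 5.2 Verification from Lipschitz Constants

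If the folds cannot be located, a sufficiently large $p$ compensates for them.

**Proposition 5.3.** Let Assumption 3.2 and (3) hold, with $0<\gamma<1$ and bounded delays. Suppose each $F_i$ is $L$-Lipschitz in $x$, each $V_i$ is $L_V$-Lipschitz, and $V_i(x)\ge c|x|$ with $c>0$. If

$$p>\gamma':=\gamma+LL_V/c,$$

then (6) holds with $p$ replaced by $p\gamma/\gamma'$.

For $V_i=|\cdot|$, Proposition 4.1 shows that this threshold is exact.

### 5.3 Scalability and Multi-Step Certificates

Condition (4) involves one state per neighbor, so its dimension does not depend on the delay bound. Agents with the same dynamics, disturbance set and local certificates share one check.

Suppose the level sets $\{V_i=\ell_m\}$ have measure zero and the own-state maps fall under Proposition 5.1. Then, for each $(y,d)\ne(0,0)$, the states to be tested form a set of measure zero. Moreover, the proof of Theorem 4.4 uses only the levels $\ell_n,\dots,\ell_m$ to show that trajectories with $\alpha_2(\|\phi\|)\le\ell_m$ and $\|d\|\le\delta_n$ eventually stay below level $\ell_n$.

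Theorem 4.4 is a sufficient condition. Its multi-step form is also necessary, at the cost of involving more distant agents. For a fixed delay sequence, write $x_{i,k}=F_i^{(k)}(x,y,d)$. Here $x=x_{i,0}$, the vector $y$ lists all other entries of the network's history, and $d$ lists the disturbances before time $k$. Test points of $F_i^{(k)}$ are defined as in Definition 4.3.

**Theorem 5.4 (Multi-Step Characterization).** Let Assumption 3.2 hold and let the delays be bounded by $\tau$. The family is sISS if and only if there are ladders $(\ell_m),(\delta_m),(c_m)$ and integers $M_m\ge1$ with the following property. For all $i$, all $m$ and all admissible delay sequences,

$$V_i(F_i^{(k)}(x,y,d))\le\begin{cases}c_m,&1\le k<M_m,\\ \ell_{m-1},&M_m\le k\le M_m+\tau,\end{cases}$$

at every test point of level $\ell_m$ with $\|d\|\le\delta_m$ whose history entries all have certificate value at most $\ell_m$.

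Necessity is the usual finite-step argument (Gielen et al., 2013; Mo et al., 2025). The new part is that test points suffice.

## 6. Illustrative Examples

**Platoon.** In the platoon model of Zhou et al., a vehicle's spacing error $e$ and velocity error $v$ obey

$$e^+=e+T(y_v-v),\qquad v^+=v+T\pi(e,v,y),$$

where $y$ denotes the received data and $y_v$ the predecessor's velocity error. The own-state Jacobian has determinant $1+T\partial_v\pi+T^2\partial_e\pi$. Suppose $\pi$ has Lipschitz constants $L_v$ in $v$ and $L_e$ in $e$, with $TL_v+T^2L_e<1$. Then the platoon is fold-free by Proposition 5.1(2), and under Assumption 3.2 condition (2) implies (6).

**A valid certificate that violates the unconditional test.** Let $0<\gamma<1\le p$, $H>0$ and $A=2p/\gamma$. Let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $[-1,1]$. Choose a continuous $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,A]$ and $1$ on $[A+1,\infty)$. Choose a continuous $w\ge0$ that vanishes outside $(A-\frac12,A+2)$ and is at least $p(2+H)/\gamma$ on $[A,A+1]$. Set

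$$F(x,y)=\theta(y)\big(1+\tfrac\gamma2\operatorname{sat}x\big),\qquad V(x)=|x|+H\big(1-\tfrac4\gamma|x-1|\big)_++w(x).$$

The own-state maps are nondecreasing, hence fold-free. Their values lie in $[0,\frac32]$, where $w=0$. To check (3), assume $V(y)\le pV(x)$.

- If $y\le A$, then $F=0$.
- If $A\le y\le A+1$, then $V(F)\le2+H\le\gamma V(x)$.
- If $y\ge A+1$, then $V(x)\ge2/\gamma$, which forces $|x|\ge\frac12$. Hence $|F-1|\ge\gamma/4$ and $V(F)=|F|\le\gamma V(x)$.

By Theorem 4.5, rings of these agents are sISS. However, $V(F(0,A+2))=1+H$, while $V(A+2)=A+2$. Since $H$ is arbitrary, $V$ can exceed all its past values by any prescribed factor in one step. The proofs below therefore cannot rely on a decrease of $\max_iV_i$.

## 7. Conclusion

Under Assumption 3.2, the conditional Razumikhin decrement can fail to imply sISS only because of folds. Checking the fold points restores soundness, and every globally Lipschitz map with a fold generates a counterexample when that check is omitted. Our tests range over products of sublevel sets. We do not address further restriction to reachable histories or the running time of particular verifiers.

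## Appendix A. Theoretical Results

### A.1 Proof of Proposition 4.1

If $|y|\le p|x|$, the middle term of $F$ vanishes and $|F|\le\gamma|x|+|d|$. This is (3).

Now consider any ring with delay $s\ge1$ and $d=0$ whose agents satisfy $F(x,0,0)=0$ for all $x$. Let $x_{1,0}=b_0$, and let all other history entries be zero. An agent that receives $0$ moves to $0$. Agent 2 receives $b_0$ at time $s$, when its own state is $0$. By induction, the only states that can be nonzero are

$$x_{1+m,\;m(s+1)}=b_m,\qquad b_{m+1}=F(0,b_m,0),\qquad m\ge0,\tag{8}$$

with agent indices taken modulo $N$. In the present example, $b_0=1$ gives $b_m=((\gamma+L)/p)^m$. ∎

### A.2 Two Lemmas

Assumption 3.2 is in force in this subsection. For $\ell\ge0$, let $K_i(\ell)$ be the connected component of $\{V_i\le\ell\}$ that contains $0$. These sets increase with $\ell$. Since balls are connected,

$$\{x:\alpha_2(|x|)\le\ell\}\subset K_i(\ell)\subset\{x:\alpha_1(|x|)\le\ell\}.\tag{9}$$

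**Lemma A.1 (Continuation).** Let $\ell,\ell',\ell^+,\delta\ge0$. Suppose $V_i(F_i(x,y,d))\le\ell^+$ at all test points of level $\ell$ with $|d|\le\delta$ and $V_j(y_j)\le\ell'$ for all $j$. Then $F_i(x,y,d)\in K_i(\ell^+)$ whenever $x\in K_i(\ell)$, $|d|\le\delta$ and $y_j\in K_j(\ell')$ for all $j$.

*Proof.* Put

$$Q=\{V_i\le\ell\},\qquad U=\{V_i<\ell\},\qquad P=\prod_{j\in\mathcal E_i}K_j(\ell')\times\{d\in\mathcal W_i:|d|\le\delta\}.$$

The set $Q$ is compact, $U$ is bounded and open, and $\partial U\subset Q\setminus U=\{V_i=\ell\}$. The set $P$ is connected and contains $0$. For $w\in P$, write $g_w=F_i(\cdot,w)$.

Let $O$ be a connected component of the open set $\{V_i>\ell^+\}$. It is open. We show that no $g_w(Q)$ meets $O$.

*Step 1: if $g_w(Q)$ meets $O$, then it contains $O$.* By compactness, $g_w(Q)\cap O$ is closed in $O$. Let $z=g_w(x)\in O$ with $x\in Q$. The test at points of type (a) gives $z\notin g_w(Q\setminus U)$. Hence $x\in U$ and $z\notin g_w(\partial U)$. The test at points of type (c) shows that $x$ is not a fold point of $g_w$. Thus $U$ is not a witness for $x$, and so $z\in\operatorname{int}g_w(U)$. Therefore $g_w(Q)\cap O$ is also open, and the claim follows because $O$ is connected.

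*Step 2: continuation in $w$.* Let $J=\{w\in P:g_w(Q)\cap O\ne\emptyset\}$. This set is open in $P$ by continuity. Fix $z_0\in O$. By Step 1, $J=\{w\in P:z_0\in g_w(Q)\}$, which is closed in $P$ because $Q$ is compact and $F_i$ is continuous. The test at points of type (b) gives $0\notin J$. Since $P$ is connected, $J$ is empty.

It follows that $F_i(Q\times P)\subset\{V_i\le\ell^+\}$. The subset $F_i(K_i(\ell)\times P)$ is connected and contains $F_i(0,0,0)=0$. It therefore lies in $K_i(\ell^+)$. ∎

We say that a history *lies in $K(\ell)$* if every entry of every agent $i$ belongs to $K_i(\ell)$.

**Lemma A.2.** Let $(\ell_m),(\delta_m),(c_m)$ be ladders. Suppose that for all $n\le m$ there is a time $T(m,n)$ with the following property. If the initial history lies in $K(\ell_m)$ and $\|d\|\le\delta_n$, then for all $i$,

$$V_i(x_{i,k})\le c_m\quad(k\ge0),\qquad V_i(x_{i,k})\le c_n\quad(k\ge T(m,n)).$$

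Then the family is sISS, with $\mu$ determined by $\alpha_1$ and the ladders.

*Proof.* Define $\mu\in\mathcal K_\infty$ by $\mu(0)=0$, $\mu(\delta_{n-1})=\alpha_1^{-1}(c_n)$ and linear interpolation. Let $\beta_0(r,k)$ be the supremum of $(|x_{i,k'}|-\mu(\|d\|))_+$ over all networks, agents, times $k'\ge k$ and trajectories with $\|\phi\|\le r$. This function is nondecreasing in $r$ and nonincreasing in $k$.

Given $r>0$, take the least $m$ with $\alpha_2(r)\le\ell_m$. By (9), the histories in question lie in $K(\ell_m)$. Consider a trajectory with $\delta_{n-1}<\|d\|\le\delta_n$. If $n\ge m$, the hypothesis for the pair $(n,n)$ shows that it contributes zero to the supremum at all times. If $n\le m$, it contributes zero from time $T(m,n)$ on.

Consequently $\beta_0(r,0)\le\alpha_1^{-1}(c_m)$, which tends to $0$ as $r\to0$. Also, for any $n_0\le m$,

$$\beta_0(r,k)\le\alpha_1^{-1}(c_{n_0})\qquad\text{for }k\ge\max_{n_0\le n\le m}T(m,n).$$

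Thus $\beta_0(r,k)\to0$ as $k\to\infty$. The function

$$\beta(r,k)=\frac1r\int_r^{2r}\beta_0(u,k)\,du+2^{-k}r,\qquad\beta(0,k)=0,$$

is of class $\mathcal{KL}$ and dominates $\beta_0$. ∎

### A.3 Proof of Theorem 4.4

By Lemma A.1, for every $m$,

$$x\in K_i(\ell_m),\quad y_j\in K_j(\ell_m)\ \ \forall j,\quad|d|\le\delta_m\ \Longrightarrow\ F_i(x,y,d)\in K_i(\ell_{m-1}).\tag{10}$$

Set $t_0=-\tau_0$. Given $t_\nu$, choose $t_{\nu+1}>\max\{t_\nu,0\}$ so that $k-\tau(k)\ge t_\nu$ for all $k\ge t_{\nu+1}-1$. These times depend only on $\tau(\cdot)$.

Let the initial history lie in $K(\ell_m)$, and let $\|d\|\le\delta_n$ with $n\le m$. We claim that

$$x_{i,k}\in K_i(\ell_{m-\nu})\qquad\text{for all }i,\quad k\ge t_\nu,\quad0\le\nu\le m-n.$$

For $\nu=0$, this follows from (10) by induction on $k$. Suppose it holds for some $\nu<m-n$. For $k\ge t_{\nu+1}-1$, every state on the right of (1) has time index at least $t_\nu$, and $\|d\|\le\delta_{m-\nu}$. Thus (10) at level $m-\nu$ proves the claim for $\nu+1$.

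Lemma A.2 now applies with $c_m=\ell_m$ and $T(m,n)=\max\{t_{m-n},0\}$. ∎

### A.4 Proof of Theorem 4.5

Fix a trajectory. For $k\ge-\tau$, put

$$u_k=\rho^kA+B,\qquad A=\alpha_2(\|\phi\|),\qquad B=\frac{\psi\|d\|}{1-q}.$$

This sequence is nonincreasing. We prove by induction that $x_{i,k}\in K_i(u_k)$ for all $i$. For $k\le0$, this follows from (9).

Assume it holds up to time $k\ge0$, and let $\ell=\max\{u_k,u_{k-\tau}/p\}$. Then $x_{i,k}\in K_i(\ell)$, and each received state lies in $K_j(p\ell)$.

Apply Lemma A.1 with $\ell'=p\ell$, $\delta=\|d\|$ and $\ell^+=\gamma\ell+\psi\|d\|$. Its hypothesis holds because the test points of types (a) and (b) satisfy the premise of (3), and those of type (c) satisfy (5). Hence $x_{i,k+1}\in K_i(\ell^+)$. Since $\gamma\le\rho$ and $\gamma/p\le\rho^{\tau+1}$,

$$\ell^+\le\rho^{k+1}A+qB+(1-q)B=u_{k+1}.$$

This closes the induction, and (9) gives (6). The inequality $\alpha_1^{-1}(r+r')\le\alpha_1^{-1}(2r)+\alpha_1^{-1}(2r')$ then gives sISS.

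For optimality, take a ring with delay $\tau$, with $V=|\cdot|$, $\alpha_1=\alpha_2=\mathrm{id}$, and

$$F(x,y,d)=\gamma\max\{x,y/p\}+\psi d .$$

For any $\gamma,p>0$, the own-state maps are nondecreasing, hence fold-free by Proposition 5.1(1), and (3) holds. With $d=0$, the sequence $x_{i,k}=\rho^k$ is a trajectory, because $\max\{\gamma/\rho,\ \gamma/(p\rho^{\tau+1})\}=1$. If $\gamma\ge\min\{1,p\}$, then $\rho\ge1$ and this trajectory does not decay. If $q<1$ and $d\equiv D>0$, the constant $\psi D/(1-q)$ is a trajectory. ∎

### A.5 Proof of Theorem 4.6

We place a narrow peak of $V$ at a point $b$. Among nearby states, only those close to the fold can be mapped onto the peak, and the premise of (3) fails whenever this happens.

*Step 1: a ray missed by the local image.* Let $x_0$ be the fold point and $z_0=g(x_0)$. Choose $r>0$ so that the open ball $B(z_0,3r)$ misses $g(\partial U_0)$. Since $z_0\notin\operatorname{int}g(U_0)$, there is a point $z'\in B(z_0,r)\setminus g(\overline{U_0})$.

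Let $a\in\overline{U_0}$ minimize $|g(a)-z'|$, and call the minimum $r_1$. Then $0<r_1<r$, and the closed ball of radius $r_1$ about $g(a)$ lies in $B(z_0,3r)$. In particular, $a\in U_0$. Put

$$h(x)=g(x+a)-g(a),\qquad e=\frac{z'-g(a)}{r_1},\qquad U=\{x:\ x+a\in U_0,\ |h(x)|<r_1\}.$$

The set $U$ is a bounded open neighborhood of $0$. We have $\overline U+a\subset U_0$, and $|h|=r_1$ on $\partial U$. Moreover,

$$te\notin h(\overline U)\qquad\text{for all }t>0.\tag{11}$$

For $t>r_1$, this holds because $|h|\le r_1$ on $\overline U$. For $t\le r_1$, it holds because $g(a)+te$ is closer to $z'$ than $g(a)$ is.

The set $Z=\{x\in\overline U:h(x)=0\}$ is a compact subset of $U$ that contains $0$. Follow the ray from $0$ in direction $e$, and stop just before it first meets $\partial U$. This gives a positive multiple $b$ of $e$ with $b\notin Z$ and with the segment $[0,b]$ contained in $U$.

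*Step 2: constants.* Let $S=Z\cup[0,b]$, and let $S_t$ denote its closed $t$-neighborhood. Choose $\zeta>0$ with $S_{2\zeta}\subset U$ and $\operatorname{dist}(b,Z)>2\zeta$. Let $R=\max_{\overline U}|x|$, so that $|b|+2\zeta\le R$. Let $L>0$ be a Lipschitz constant of $g$. Take

$$0<\lambda\le\frac{\gamma\zeta}{LR},\qquad C=\frac{2pR}{\gamma},\qquad H=\frac{R+C}{2\gamma\zeta}\ge1.$$

Suppose $t(b+\lambda h(x))=b$ with $(t,x)\in[0,1]\times\overline U$. Then $t>0$ and $\lambda h(x)=(1/t-1)b$. By (11), $t=1$ and $x\in Z$. Compactness therefore gives $\eta\in(0,\zeta]$ such that, on $[0,1]\times\overline U$,

$$|t(b+\lambda h(x))-b|<\eta\ \Longrightarrow\ t>\tfrac12\ \text{ and }\ \operatorname{dist}(x,Z)<\zeta.\tag{12}$$

*Step 3: the certificate.* Let $\omega:\mathbb R^n\to[1,H]$ be Lipschitz, equal to $1$ on $S_\zeta$, and equal to $H$ outside $S_{2\zeta}$. Define

$$V(x)=\omega(x)|x|+C\big(1-|x-b|/\eta\big)_+,\qquad\theta(y)=\min\{1,V(y)/C\}.$$

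Since $\omega$ is constant outside a bounded set, $V$ is globally Lipschitz, and so is $\theta$. Also $V(0)=0$ and $V(x)\ge|x|$, so the bounds in Assumption 3.2 hold with linear $\alpha_1,\alpha_2$. The second term of $V$ vanishes outside $S_\zeta$. Hence

$$V(z)\le R+C\ \text{ for }z\in S_\zeta,\qquad V(z)\le H|z|\ \text{ for }z\notin S_\zeta.\tag{13}$$

*Step 4: the decrement.* Let $z=F(x,y,0)=\theta(y)(b+\lambda h(x))$. If $\lambda|h(x)|\le\zeta$, then $z$ is within $\zeta$ of $\theta(y)b\in S$, so $z\in S_\zeta$.

First let $x\notin U$, with $y$ arbitrary. Then $|x|>2\zeta$, so

$$\gamma V(x)=\gamma H|x|\ge R+C.$$

If $\lambda|h(x)|\le\zeta$, then $z\in S_\zeta$. Otherwise,

$$|z|\le\Big(\frac{|b|}{\zeta}+1\Big)\lambda|h(x)|\le\frac R\zeta\,\lambda L|x|\le\gamma|x|.$$

In both cases (13) gives $V(z)\le\gamma V(x)$.

Next let $x\in U$ and $V(y)\le pV(x)$. Then $\lambda|h(x)|\le\lambda LR\le\zeta$, so $z\in S_\zeta$. Suppose that $|z-b|<\eta$. By (12), $\theta(y)>\frac12$ and $\operatorname{dist}(x,Z)<\zeta$. The latter gives $x\in S_\zeta$ and $|x-b|>\zeta\ge\eta$, so $V(x)=|x|\le R$. But then $V(y)>C/2\ge pR\ge pV(x)$, a contradiction. Hence $|z-b|\ge\eta$, and

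$$V(z)=|z|\le\theta(y)(|b|+\zeta)\le\frac RC\,V(y)\le\gamma V(x).$$

Adding $d$ increases $V$ by at most $\psi|d|$, where $\psi$ is a Lipschitz constant of $V$. This proves (3). It also proves (5) for all $x\notin U$, and hence whenever $x+a\notin U_0$.

*Step 5: the periodic trajectory.* We have $\theta(0)=0$ and $\theta(b)=1$. Therefore $F(x,0,0)=0$ for all $x$, and $F(0,b,0)=b$. With $b_0=b$, formula (8) gives $b_m=b$ for all $m$. This is a nonzero trajectory of period $N(s+1)$. ∎

### A.6 Proof of Proposition 5.1

For parts 1 and 2, let $U$ be a bounded open neighborhood of $x$ with $g(x)\notin g(\partial U)$. Let $B$ be an open ball about $g(x)$ whose closure misses $g(\partial U)$. It suffices to show that $B\subset g(U)$.

*Part 1.* Let $g_\nu\to g$ locally uniformly, with each $g_\nu$ continuous and injective. For large $\nu$, we have $g_\nu(x)\in B$ and $g_\nu(\partial U)\cap B=\emptyset$. The set $g_\nu(U)\cap B=g_\nu(\overline U)\cap B$ is then nonempty and closed in $B$. It is open by invariance of domain, so it equals $B$. Uniform convergence on the compact set $\overline U$ gives $B\subset g(\overline U)$, and hence $B\subset g(U)$.

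If $g$ is affine or satisfies the monotonicity inequality, then $g+t\,\mathrm{id}$ is injective for all small $t>0$. This gives the stated special cases.

*Part 2.* Let $\varphi\ge0$ be continuous with compact support in $B$, with $\int\varphi=1$ and $\varphi(g(x))>0$. The integral formula for the Brouwer degree of a Lipschitz map (Fonseca and Gangbo, 1995) states that

$$\deg(g,U,z)=\int_U\varphi(g(\xi))\det Dg(\xi)\,d\xi\qquad\text{for all }z\in B.$$

The integral is nonzero by the sign hypothesis. Hence every $z\in B$ has a preimage in $U$. This argument uses the sign of the determinant only on $U$.

*Part 3.* Suppose $x$ lies on no sign-changing facet. The fibers of $g$ are finite. Thus every sufficiently small ball $U'$ about $x$ meets no sign-changing facet and satisfies $g(x)\notin g(\partial U')$. Removing the cells of dimension at most $n-2$ leaves $U'$ connected, so $\det Dg$ has one sign almost everywhere in $U'$. The argument for part 2 gives $g(x)\in\operatorname{int}g(U')$. Every neighborhood of $x$ contains such a ball, so $x$ is not a fold point.

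Now let $x$ be in the relative interior of a sign-changing facet. After invertible affine changes of coordinates in the domain and range, $x=0$ and, near $0$,

$$g(\xi,t)=(\xi,t)\ \text{ for }t\le0,\qquad g(\xi,t)=(\xi+tv,\ ct)\ \text{ for }t\ge0,$$

with $c<0$. Near $0$, the last coordinate of $g$ is nonpositive and $0$ is the only zero of $g$. Hence $x$ is a fold point. Taking closures completes the proof. ∎

### A.7 Proof of Proposition 5.3

Given $(x,y,d)$, let $r=\max_jV_j(y_j)/p$. If $V_i(x)\ge r$, then (3) applies.

Otherwise, move radially outward from $x$, in any direction if $x=0$, to a point $x'$ with $V_i(x')=r$. Then $|x'-x|\le|x'|\le r/c$. Applying (3) at $x'$ gives

$$V_i(F_i(x,y,d))\le\gamma r+\psi|d|+L_VL\,r/c=\gamma'r+\psi|d|.$$

Thus (5) holds at every point with $p$ replaced by $p\gamma/\gamma'$. This number exceeds $\gamma$, so Theorem 4.5 applies. ∎

### A.8 Proof of Theorem 5.4

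*Sufficiency.* We may enlarge $c_m$ so that $c_m\ge\ell_m$. The proof of Lemma A.1 uses only that the map is continuous, that it vanishes at the origin, and that the parameter set is connected and contains the origin. It therefore applies to each $F_i^{(k)}$.

Suppose the history lies in $K(\ell_m)$ and $\|d\|\le\delta_m$. Then all certificate values are at most $c_m$ for the next $M_m+\tau$ steps, after which the history lies in $K(\ell_{m-1})$. Shifts of admissible delay sequences are admissible, so this step can be repeated.

If $\|d\|\le\delta_n$ with $n\le m$, apply the step at levels $m,\dots,n+1$, and then at level $n$ indefinitely. Lemma A.2 applies with $T(m,n)=\sum_{n<\nu\le m}(M_\nu+\tau)$.

*Necessity.* Enlarge $\mu$ so that $\mu\in\mathcal K_\infty$. Put

$$\ell_m=2^m,\qquad r_m=\alpha_1^{-1}(\ell_m),\qquad\delta_m=\mu^{-1}\big(\tfrac12\alpha_2^{-1}(\ell_{m-1})\big),\qquad c_m=\alpha_2\big(\beta(r_m,0)+\mu(\delta_m)\big).$$

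Choose $M_m\ge1$ with $\beta(r_m,M_m)\le\frac12\alpha_2^{-1}(\ell_{m-1})$. A history with certificate values at most $\ell_m$ has norm at most $r_m$. The sISS estimate then gives both required bounds for all such histories and all $\|d\|\le\delta_m$, and in particular at the test points. ∎
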